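# An exact formula and sharp estimates for the stability radius in vector problems of 0-1 programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multiple objective linear 0-1 programming problem with $n\ge 2$ variables whose objective coefficients, constraint coefficients and right-hand sides are perturbed independently in the $l_\infty$ norm. For the stability radius $\rho$ of its Pareto set $P$, the known results are lower and upper bounds, together with formulae for the cases where $P$ is one point or the whole cube. We obtain a formula valid for every solvable problem. For rational input of length $L$ it can be evaluated in time $3^{|P|}2^{O(n)}L^{O(1)}$. We also give an explicit estimate $\Psi$, computable in time $2^{O(n)}L^{O(1)}$, such that $\Psi\le\rho\le(2n-3)\Psi$. This factor is attained for every $n$. Under the Exponential Time Hypothesis, with two or more objectives, no algorithm with running time $2^{o(|P|)+n^{O(1)}}L^{O(1)}$ achieves a factor $o(n)$.

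*Keywords:* 0-1 programming, vector optimization, stability radius, Exponential Time Hypothesis.

## 0 Introduction

The data of a discrete decision model are seldom known exactly. The *stability radius* tells how large the errors may be before the solution of the model becomes misleading.

Most results on this quantity keep the feasible set fixed and perturb only the objectives. The scalar theory is surveyed by Sotskov, Leontiev and Gordeev [18]. Algorithms are given by Chakravarti and Wagelmans [1], and a smoothed analysis by Friedlander [8]. For several objectives, Roland, De Smet and Figueira [17] compute the radius of a single efficient solution. Bounds for the radius of the Pareto set in Hölder norms are obtained in [4], [5]. Kuzmin [12] shows that stability radii of the multicriteria maximum cut problem are hard to compute.

Less is known when the constraints are perturbed too. Qualitative stability conditions are studied by Lebedeva and Sergienko [13]. The quantitative study was begun by Leontiev and Mamutov [14] for a scalar problem with a unique optimum. Emelichev, Krichko and Podkopaev [3] found lower and upper bounds for the radius of the Pareto set. Emelichev and Podkopaev [6] present these bounds as their Theorem 2, with exact formulae in two extreme cases. To our knowledge, neither a general formula nor an estimate with a guaranteed ratio has been obtained since.

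The closest recent work is that of Engelhardt, Kurtz, Birbil and Ralphs [7] on counterfactual explanations for scalar integer programs. They prove $\Sigma_2^p$-completeness when the set of admissible changes is part of the input. They also give algorithms for one mutable constraint with discrete parameters, which keep one vector feasible while cutting off all better ones.

In this paper we replace the bounds of [3], [6] by an exact formula (Theorem 1). From it we derive explicit estimates which are never weaker than those bounds and have a guaranteed ratio (Theorem 2). We then show that, under standard complexity assumptions, the formula cannot be made essentially simpler. Under the Exponential Time Hypothesis and for two or more objectives, the linear order of the ratio cannot be improved at comparable cost either (Theorem 5).

Several tools are borrowed. The quantities $\alpha$ and $\beta$ below and Lemma 2 come from [6]. Lemma 3 is a duality argument of the kind used for separating planes in arbitrary norms (Mangasarian [15]). The source of hardness is akin to polyhedral separability (Megiddo [16]). Our reduction uses the superimposed codes of Kautz and Singleton [11], Gilbert's greedy construction [9] and a variant of Tovey's cyclic splitting of variables [19]. A doubly exponential lower bound is obtained by making the parameter logarithmic, as in Cygan, Pilipczuk and Pilipczuk [2].

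Sub-sections 0.1 and 0.2 fix the problem and recall the known bounds. Section 1 collects the lemmas, and Section 2 contains the formula and the estimates. Quadratic objectives are treated in Section 3 and computation in Section 4. The longer technical proofs are placed in two appendices.

### 0.1 The problem and its perturbations

Let $\mathbf E=\{0,1\}$ and $N_d=\{1,\dots,d\}$. We consider the problem

$$Cx\to\max,\qquad Ax\le b,\quad x\in\mathbf E^n, \tag{1}$$

where $C\in\mathbf R^{k\times n}$, $A\in\mathbf R^{m\times n}$, $b\in\mathbf R^m$, $k,m\ge1$ and $n\ge2$. Its feasible set $X$ is always assumed to be nonempty. A vector $y$ *dominates* $z$ if $Cy\ge Cz$ and $Cy\ne Cz$. The *Pareto set* $P$ consists of the members of $X$ that no member of $X$ dominates. We put $\bar P=\mathbf E^n\setminus P$.

The symbols $\|\cdot\|$ and $\|\cdot\|_*$ denote the $l_\infty$ and $l_1$ norms, taken entrywise for matrices. A *perturbation* $(A',b',C')$ replaces the data by $(A+A',b+b',C+C')$. Its *size* is $\max\{\|A'\|,\|b'\|,\|C'\|\}$.

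We write $A_i$ and $C_l$ for rows, $\mathbf e_j$ for unit vectors and $\mathbf 1$ for the all-ones vector. By convention, $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

### 0.2 The stability radius and its known bounds

**Definition 1** *A perturbation is destabilizing if the Pareto set of the perturbed problem is empty or is not contained in $P$. The stability radius $\rho$ of problem (1) is the infimum of the sizes of destabilizing perturbations.*

This is the radius $\rho_1^k(A,b,C)$ of [6]. For $x\in\mathbf R^n$ put $\hat x=(1,x)$, with coordinates numbered from $0$ to $n$, and $s_i(x)=b_i-A_ix$. For $x,y,z\in\mathbf E^n$ with $y\ne z$ put

$$\alpha(x)=\min_{i\in N_m}\frac{s_i(x)}{\|x\|_*+1},\qquad \beta(y,z)=\min_{l\in N_k}\frac{C_l(y-z)}{\|y-z\|_*}.$$

Theorem 2 of [6] states that if $\bar P\ne\emptyset$, then $\underline\psi\le\rho\le\overline\psi$, where

$$\underline\psi=\max\Big\{0,\ \min_{z\in\bar P}\ \max_{y\in X\setminus\{z\}}\min\{\alpha(y),\beta(y,z)\}\Big\},$$

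$$\overline\psi=\min_{z\in\bar P}\ \max_{y\in\mathbf E^n\setminus\{z\}}\max\{-\alpha(z),\beta(y,z)\}.$$

Example 1 below shows that both bounds can be off by an unbounded factor on the same problem.

## 1 Supplementary statements

We begin by showing that only the members of $P$ need to be considered as competitors of a new solution.

**Lemma 1** *A perturbation is destabilizing if and only if at least one of the following conditions holds in the perturbed problem:*

*(i) no member of $P$ is feasible;*

*(ii) some $z\in\bar P$ is feasible and is not dominated by any feasible member of $P$.*

**Proof.** If the perturbed Pareto set is empty, then so is the perturbed feasible set, and (i) holds. If it contains some $z\in\bar P$, then (ii) holds.

Now let the perturbed Pareto set be a nonempty subset of $P$. Then (i) fails. Every feasible $z\in\bar P$ is dominated by a perturbed Pareto optimum, which is a feasible member of $P$. Hence (ii) fails too. $\square$

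A perturbation of constraint $i$ is described by the row vector $w=(-b_i',A_i')\in\mathbf R^{n+1}$. A vector $x$ satisfies the perturbed constraint exactly when $w\hat x\le s_i(x)$. In this case we say that $w$ *keeps* $x$, and otherwise that $w$ *cuts off* $x$.

**Lemma 2** (cf. [6]) *Let $\varepsilon\ge0$ and $x,z\in\mathbf E^n$.*

*(a) If $x$ is feasible after a perturbation of size $\varepsilon$, then $\varepsilon\ge-\alpha(x)$. If it is infeasible, then $\varepsilon>\alpha(x)$. Taking $w=(\varepsilon,\dots,\varepsilon)$ in all constraints makes every $x$ with $\alpha(x)<\varepsilon$ infeasible.*

*(b) If $y\ne z$ and $\|C'\|<\beta(y,z)$, then $y$ dominates $z$ under $C+C'$. If $c'_{lj}=\varepsilon(2z_j-1)$ for all $l,j$, then no $y\neq z$ with $\beta(y,z)<\varepsilon$ dominates $z$ under $C+C'$.*

**Proof.** We have $|w\hat x|\le\|w\|\,\|\hat x\|_*$ and $|C'_l(y-z)|\le\|C'\|\,\|y-z\|_*$. The two specified perturbations give $w\hat x=\varepsilon\|\hat x\|_*$ and $C'_l(y-z)=-\varepsilon\|y-z\|_*$. All assertions follow. $\square$

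Lemmas 1 and 2(a) imply

$$\rho\le\alpha^*:=\max_{y\in P}\alpha(y). \tag{2}$$

### 1.1 Cutting off a set of vectors with one constraint

By Lemma 2(b), one perturbation of the objectives favours $z$ against all competitors at once. A constraint has no such universal perturbation, because it must also keep $z$. We therefore attach a threshold to every set of competitors.

For $z\in\mathbf E^n$, $Y\subseteq\mathbf E^n\setminus\{z\}$ and $i\in N_m$ put

$$\kappa_i(Y,z)=\max_{u\in\operatorname{conv}Y}\ \max_{0\le t\le1}\ \frac{s_i(u)-t\,s_i(z)}{1-t+\|u-tz\|_*}. \tag{3}$$

The denominator equals $\|\hat u-t\hat z\|_*$. It is positive, since the vertex $z$ of the cube does not belong to $\operatorname{conv}Y$.

**Lemma 3** *Let $\varepsilon\ge\max\{0,-\alpha(z)\}$. A perturbation $w$ of constraint $i$ with $\|w\|\le\varepsilon$ that keeps $z$ and cuts off all members of $Y$ exists if and only if $\varepsilon>\kappa_i(Y,z)$.*

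**Proof.** Since $s_i(z)\ge-\varepsilon\|\hat z\|_*$, the polytope $\mathcal W=\{w:\|w\|\le\varepsilon,\ w\hat z\le s_i(z)\}$ is nonempty. This settles the case $Y=\emptyset$. Otherwise the required $w$ exists if and only if

$$\omega:=\max_{w\in\mathcal W}\ \min_{u\in\operatorname{conv}Y}\big(w\hat u-s_i(u)\big)>0.$$

By the minimax theorem, the maximum and the minimum may be interchanged. Linear programming duality gives

$$\max_{w\in\mathcal W}w\hat u=\min_{t\ge0}\big(\varepsilon\|\hat u-t\hat z\|_*+t\,s_i(z)\big).$$

For $t\ge1$ the expression in brackets is affine in $t$, with slope $\varepsilon\|\hat z\|_*+s_i(z)\ge0$. Thus $t$ may be restricted to $[0,1]$, and

$$\omega=\min_{u\in\operatorname{conv}Y}\ \min_{0\le t\le1}\big(\varepsilon\|\hat u-t\hat z\|_*-s_i(u)+t\,s_i(z)\big).$$

This minimum over a compact set is positive exactly when $\varepsilon>\kappa_i(Y,z)$. $\square$

### 1.2 Thresholds for pairs of vectors

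For distinct $y,z\in\mathbf E^n$ put

$$\tau_i(y,z)=\max\left\{\frac{s_i(y)}{\|y\|_*+1},\ \frac{s_i(y)-s_i(z)}{\|y-z\|_*}\right\},$$

$$\tau_i^+(y,z)=\max\left\{\tau_i(y,z),\ \frac{s_i(y)-\theta s_i(z)}{1-\theta+\|y\|_*-\langle y,z\rangle}\right\},$$

where $\theta=\langle y,z\rangle/\|z\|_*$ for $z\ne\mathbf 0$, and $\theta=1$ for $z=\mathbf 0$. The last denominator is positive because $y\ne z$.

The number $\tau_i$ is the threshold for cutting off $y$ alone. The number $\tau_i^+$ is a threshold for a perturbation chosen independently of $y$.

**Lemma 4** *(a) $\kappa_i(\{y\},z)=\tau_i(y,z)\ge\alpha(y)$.*

*(b) If $y\in X$, then $\tau_i^+(y,z)\le\max\{1,2\|z\|_*-1\}\,\tau_i(y,z)$.*

**Lemma 5** *Let $\varepsilon\ge\max\{0,-\alpha(z)\}$. There is a perturbation $w$ of constraint $i$ with $\|w\|\le\varepsilon$ that keeps $z$ and cuts off every $y\ne z$ with $\tau_i^+(y,z)<\varepsilon$.*

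**Lemma 6** *Let $z=\mathbf 1$, $j\in N_n$, $\varepsilon>0$ and $\varepsilon\ge-\alpha(z)$. There is a perturbation $w$ of constraint $i$ with $\|w\|\le(2n-3)\varepsilon$ that keeps $z$ and cuts off every $y\notin\{z,z-\mathbf e_j\}$ with $\tau_i(y,z)<\varepsilon$.*

### 1.3 Feasible sets that withstand perturbations

The last lemma is used to construct examples.

**Lemma 7** *Let $\emptyset\ne V\subseteq\mathbf E^n$ and let $R$ be a positive integer. There is a system of at most $n|V|$ linear inequalities with integer coefficients whose set of 0-1 solutions is $V$ after every perturbation of size at most $R$. It can be built in time polynomial in $n$, $|V|$ and $\log R$.*

Lemmas 4–7 are proved in Appendix 1.

## 2 Stability radius of the problem with linear objectives

Put $\kappa_0(Y,z)=\max_{y\in Y}\beta(y,z)$. Let $\Pi$ be the set of all ordered partitions $(Y_0,Y_1,\dots,Y_m)$ of $P$, where parts may be empty. The members of $Y_0$ are to lose their dominance over $z$, and the members of $Y_i$, $i\ge1$, are to be cut off by constraint $i$. For $z\in\bar P$ define

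$$\varphi(z)=\max\Big\{-\alpha(z),\ \min_{(Y_0,\dots,Y_m)\in\Pi}\ \max_{0\le i\le m}\kappa_i(Y_i,z)\Big\},$$

$$\psi(z)=\max\Big\{-\alpha(z),\ \max_{y\in P}\min\{\beta(y,z),\tau_1(y,z),\dots,\tau_m(y,z)\}\Big\}.$$

Define $\psi^+(z)$ in the same way as $\psi(z)$, with $\tau_i^+$ in place of $\tau_i$. We have

$$0\le\psi(z)\le\varphi(z). \tag{4}$$

The second inequality holds by Lemma 4(a), since $\kappa_i(Y,z)$ is nondecreasing in $Y$. For the first, note that $-\alpha(z)>0$ if $z\notin X$. If $z\in X$, then some $y\in P$ dominates $z$, so $\beta(y,z)\ge0$ and $\tau_i(y,z)\ge\alpha(y)\ge0$ for all $i$.

**Theorem 1** *The stability radius of every solvable problem (1) equals*

$$\rho=\min\Big\{\alpha^*,\ \min_{z\in\bar P}\varphi(z)\Big\}. \tag{5}$$

**Proof.** Let $R$ be the right-hand side of (5). By (4), $R\ge0$.

To prove $\rho\ge R$, take a destabilizing perturbation of size $\varepsilon$. If condition (i) of Lemma 1 holds, then $\varepsilon>\alpha^*$ by Lemma 2(a).

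Let condition (ii) hold with a vector $z$. Then $\varepsilon\ge-\alpha(z)$. Put each $y\in P$ that has become infeasible into $Y_i$, where $i$ is the first perturbed constraint it violates. Put the other members of $P$ into $Y_0$. They do not dominate $z$, so $\kappa_0(Y_0,z)\le\varepsilon$ by Lemma 2(b). Lemma 3 gives $\kappa_i(Y_i,z)<\varepsilon$ for $i\in N_m$. Hence $\varphi(z)\le\varepsilon$. In both cases $\varepsilon\ge R$.

To prove $\rho\le R$, it suffices by (2) to show that $\rho\le\varphi(z)$ for every $z\in\bar P$. Let $\varepsilon>\varphi(z)$, and take a partition attaining the minimum in $\varphi(z)$. By Lemma 3, each constraint $i$ has a perturbation of size at most $\varepsilon$ that keeps $z$ and cuts off $Y_i$. Perturb the objectives as in Lemma 2(b). Then $z$ is feasible, and every feasible member of $P$ lies in $Y_0$ and does not dominate $z$. By Lemma 1, $\rho\le\varepsilon$. $\square$

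We next pass to estimates that involve only pairs of vectors. Put

$$\Psi=\min\Big\{\alpha^*,\ \min_{z\in\bar P}\psi(z)\Big\},\qquad \Psi^+=\min\Big\{\alpha^*,\ \min_{z\in\bar P}\psi^+(z)\Big\}.$$

**Theorem 2** *For every solvable problem (1),*

$$\Psi\le\rho\le\Psi^+\le(2n-1)\Psi\qquad\text{and}\qquad\rho\le(2n-3)\Psi. \tag{6}$$

*If $\bar P\ne\emptyset$, then $\underline\psi\le\Psi$ and $\Psi^+\le\overline\psi$. For every $n\ge2$ there is a problem with two objectives such that $\Psi=1$ and $\rho=2n-3$.*

**Proof.** The inequality $\Psi\le\rho$ follows from (4) and Theorem 1.

Let $z\in\bar P$ and $\varepsilon>\psi^+(z)$. Perturb every constraint as in Lemma 5 and the objectives as in Lemma 2(b). Each $y\in P$ has $\beta(y,z)<\varepsilon$ or $\tau_i^+(y,z)<\varepsilon$ for some $i$. So it either does not dominate $z$ or is cut off, while $z$ is feasible. Lemmas 1 and 4(b) now give

$$\rho\le\psi^+(z)\le\max\{1,2\|z\|_*-1\}\,\psi(z). \tag{7}$$

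Together with (2), this proves the chain in (6). It also gives $\rho\le(2n-3)\psi(z)$ for $z\ne\mathbf 1$.

It remains to prove the latter inequality when $z=\mathbf 1\in\bar P$. Let $\varepsilon>\psi(z)$. Two cases are possible.

Case 1: $\beta(z-\mathbf e_j,z)\ge\varepsilon$ for all $j$. Then all entries of $C$ are at most $-\varepsilon$, so $\beta(y,z)\ge\varepsilon$ for every $y\ne z$. Consequently each $y\in P$ satisfies $\alpha(y)\le\tau_i(y,z)<\varepsilon$ for some $i$. Hence $\rho\le\alpha^*<\varepsilon$.

Case 2: $\beta(z-\mathbf e_j,z)<\varepsilon$ for some $j$. Perturb every constraint as in Lemma 6 with this $j$, and the objectives as in Lemma 2(b). A vector $y\in P$ that still dominates $z$ has $\beta(y,z)\ge\varepsilon$. It therefore differs from $z-\mathbf e_j$ and has $\tau_i(y,z)<\varepsilon$ for some $i$, so it is cut off. By Lemma 1, $\rho\le(2n-3)\varepsilon$.

This completes the proof of (6).

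Now we compare with the earlier bounds. The inequality $\Psi^+\le\overline\psi$ is immediate from the definitions. To prove $\underline\psi\le\Psi$, we may assume $\delta:=\underline\psi>0$. For each $z\in\bar P$ there is $y\in X\setminus\{z\}$ with

$$\alpha(y)\ge\delta,\qquad C_l(y-z)\ge\delta\|y-z\|_*\quad(l\in N_k). \tag{8}$$

If $y\notin P$, repeat this step starting from $y$. The first objective strictly increases at each step, so the process ends in $P$. By the triangle inequality, the last vector satisfies (8) with respect to the original $z$. Lemma 4(a) then gives $\psi(z)\ge\delta$, and also $\alpha^*\ge\delta$. Thus $\Psi\ge\delta$.

Finally, we construct the extremal problem. Put $p=n-1$, $B=2n$ and

$$z=\mathbf 1-\mathbf e_n,\qquad y^j=z-\mathbf e_j\ \ (j\in N_p),\qquad v=\mathbf e_n.$$

Let $V$ consist of these vectors. The first constraint is

$$x_1+\dots+x_p-Bx_n\le2p-1,$$

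and the remaining ones are given by Lemma 7 for $V$ and $R=B$. The objectives are

$$C_1=(-B,\dots,-B,B),\qquad C_2=(-B,\dots,-B,-nB).$$

Then $X=V$, $P=V\setminus\{z\}$, $\beta(v,z)<0$ and $\beta(y^j,z)=B$. Also $s_1(z)=p-1$ and $s_1(y^j)=p$, so $\tau_1(y^j,z)=1$. Hence $\Psi\le\psi(z)\le1$.

Suppose that a perturbation of size less than $2p-1$ is destabilizing. It leaves $v$ feasible and admits no vector outside $V$. By Lemmas 1 and 2(b), the perturbation $w$ of the first constraint must keep $z$ and cut off all $y^j$. Since $\sum_j\hat y^j-(p-1)\hat z=(1,0,\dots,0)$, we obtain

$$w_0>p^2-(p-1)^2=2p-1,$$

a contradiction. Therefore $\rho\ge2n-3$, and (6) gives $\Psi=1$ and $\rho=2n-3$. $\square$

**Corollary 1** *The radius $\rho$ is positive if and only if $\Psi$ is positive. If $|P|\le2$ or $P=\mathbf E^n$, then $\rho=\Psi$.*

**Proof.** The first assertion follows from (6). If $\Psi=\alpha^*$, in particular if $P=\mathbf E^n$, then $\rho=\Psi$ by (2) and (6).

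Let $|P|\le2$ and $\Psi=\psi(z)<\alpha^*$. Take $y^0\in P$ with $\alpha(y^0)=\alpha^*$. All $\tau_i(y^0,z)$ exceed $\psi(z)$, so $\beta(y^0,z)\le\psi(z)$. Put $y^0$ into $Y_0$. Put the other member $y$ of $P$, if any, into a part $Y_i$, $0\le i\le m$, for which $\kappa_i(\{y\},z)$ is smallest. This partition shows that $\varphi(z)\le\psi(z)$, and Theorem 1 applies. $\square$

Corollary 1 covers both cases in which [6] gives a formula, namely $|P|=1$ and $P=\mathbf E^n$. It does not extend to $|P|=3$, as the extremal problem with $n=3$ shows.

**Example 1** Let $B\ge5$ and consider

$$B(x_1+x_2)\to\max,\qquad Bx_1+Bx_2\le B+2,\quad x\in\mathbf E^2.$$

Here $P=\{\mathbf e_1,\mathbf e_2\}$, and the bounds of [6] are $\underline\psi=0$ and $\overline\psi=(B-2)/3$. On the other hand, $\alpha^*=1$, $\psi(\mathbf 0)=1$ and $\psi(\mathbf 1)=(B-2)/3$. Hence $\Psi=\rho=\Psi^+=1$.

## 3 Problem with quadratic objectives

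Replace the objectives in (1) by $\langle D_lx,x\rangle$, $l\in N_k$, and allow all entries of the matrices $D_l\in\mathbf R^{n\times n}$ to be perturbed. As in [6], we use the fact that these objectives are linear in $\tilde x=(x_ix_j)\in\mathbf E^{n\times n}$. Put

$$\tilde\beta(y,z)=\min_{l\in N_k}\frac{\langle D_ly,y\rangle-\langle D_lz,z\rangle}{\|y\|_*^2+\|z\|_*^2-2\langle y,z\rangle^2}.$$

**Theorem 3** *With $\tilde\beta$ in place of $\beta$, formula (5) and the inequalities $\Psi\le\rho\le\Psi^+\le(2n-1)\Psi$ hold for every solvable problem with quadratic objectives.*

**Proof.** The denominator of $\tilde\beta$ equals $\|\tilde y-\tilde z\|_*$. Hence Lemma 2(b), applied to $\tilde y$ and $\tilde z$, holds for $\tilde\beta$. Also $\tilde\beta(y,z)\ge0$ whenever $y$ dominates $z$. The proofs of Lemma 1, of (4), of Theorem 1 and of (7) use no other property of the objectives. $\square$

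## 4 Algorithmic aspects. Discussion

We return to problem (1). Its data are now rational, and $L$ is the length of the input.

### 4.1 Computing the radius and its estimates

Divide the columns of $\binom AC$ into classes of equal columns, of sizes $n_1,\dots,n_d$. Put

$$\nu=(n_1+1)\cdots(n_d+1)\le\min\{2^n,(n+1)^d\}.$$

**Theorem 4** *(a) The radius $\rho$ can be computed in time $3^{|P|}2^{O(n)}L^{O(1)}$.*

*(b) The estimates $\Psi$ and $\Psi^+$ can be computed in time $(\nu L)^{O(1)}$. If $m=1$, so can $\rho$.*

**Proof.** For nonempty $Y\subseteq P$ and $i\in N_m$, the choice $t=0$ in (3) gives $\kappa_i(Y,z)\ge0$. By homogeneity, $\kappa_i(Y,z)$ is therefore the value of the problem

$$\max\Big\{\sum_{y\in Y}\lambda_ys_i(y)-\mu s_i(z):\ \lambda\ge0,\ \ 0\le\mu\le\sum_{y\in Y}\lambda_y,\ \ \Big\|\sum_{y\in Y}\lambda_y\hat y-\mu\hat z\Big\|_*\le1\Big\}. \tag{9}$$

With $n+1$ extra variables for the norm, this is a linear program.

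(a) Find $P$ by enumeration. For each $z\in\bar P$ and all $Y\subseteq P$, compute $f_0(Y)=\kappa_0(Y,z)$ and

$$f_i(Y)=\min_{Z\subseteq Y}\max\{f_{i-1}(Y\setminus Z),\kappa_i(Z,z)\},\qquad i\in N_m.$$

Each stage examines $3^{|P|}$ pairs $(Y,Z)$, and $\varphi(z)=\max\{-\alpha(z),f_m(P)\}$.

(b) The *type* of $x$ is the list of its numbers of ones in the $d$ classes. There are $\nu$ types, and the type determines $Ax$ and $Cx$. The types forming $P$ are found by pairwise comparison. By symmetry, it is enough to consider one $z$ of each remaining type.

Fix $z$, and let $\mathcal G$ be the group of coordinate permutations that preserve $z$ and each class. An orbit of $\mathcal G$ in $\mathbf E^n$ is specified by the numbers of ones in each class inside and outside the support of $z$. So there are at most $\nu^2$ orbits. The functions $\beta(\cdot,z)$, $\tau_i(\cdot,z)$ and $\tau_i^+(\cdot,z)$ are constant on them. This proves the assertion about $\Psi$ and $\Psi^+$.

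Let $m=1$. Moving into $Y_0$ all $y\in P$ with $\beta(y,z)\le\kappa_0(Y_0,z)$ does not worsen a partition. Thus at most $\nu^2+1$ partitions need to be tried, and in each of them $Y_1$ is a union of orbits. Averaging $u$ over $\mathcal G$ keeps it in $\operatorname{conv}Y_1$, preserves the numerator in (3) and does not increase the denominator. Since the maximum in (3) is nonnegative for nonempty $Y_1$, the members of $Y_1$ in (9) may be replaced by the barycentres of its orbits. These are computed directly from the numbers specifying the orbits. $\square$

In particular, $\rho$ is computable in polynomial time for the knapsack problem with a fixed number of objectives, integer weights and profits bounded by a constant, and arbitrary capacity. This is one class of the kind asked about in [6, Section 4].

### 4.2 Limits of simplification

An algorithm *estimates $\rho$ within a factor $K$* if it returns a number $r$ with $r\le\rho\le Kr$. By Theorems 2 and 4, the factor $2n-3$ is achievable in time $2^{O(n)}L^{O(1)}$.

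We use the Exponential Time Hypothesis (ETH) through the following consequence, proved in [10]: under ETH, satisfiability of 3-CNF formulae with $M$ clauses cannot be decided in time $2^{o(M)}$.

**Theorem 5** *(a) For every fixed $k\ge1$ and $K\ge1$, estimating $\rho$ within the factor $K$ is NP-hard, even for problems with $n=O(\log L)$. Under ETH it is possible neither in time $2^{o(|P|)+O(n)}L^{O(1)}$ nor in time $2^{2^{o(n)}}L^{O(1)}$.*

*(b) Assume ETH, and fix integers $k\ge2$ and $t\ge1$. No algorithm with running time $2^{o(|P|)+O(n^t)}L^{O(1)}$ estimates $\rho$ within the factor $n/(12t+6)$ for all sufficiently large $n$.*

The proof is given in Appendix 2.

The formulae of [6] consist of a bounded number of nested minima and maxima of simple expressions, taken over 0-1 vectors and row indices. Any such formula can be evaluated in time $2^{O(n)}L^{O(1)}$. By part (a), no formula of this kind gives $\rho$ in general, even up to a constant factor, unless $\mathrm P=\mathrm{NP}$. This explains the partitions in (5).

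Under ETH, part (a) also shows that the exponential dependence on $|P|$ in Theorem 4(a) is necessary, as is the resulting doubly exponential dependence on $n$. By part (b), for $k\ge2$ the linear order of the factor in Theorem 2 is optimal among algorithms with running time $2^{O(n)}L^{O(1)}$.

We have not determined the best constant in front of $n$ for such algorithms, nor the best order of the factor when $k=1$. The absolute value objectives considered in [6] are not covered by our results.

## Appendix 1. Proofs of Lemmas 4–7

In the proofs of Lemmas 4–6 we write

$$s=s_i(z),\qquad p=\|z\|_*,\qquad a=\langle y,z\rangle,\qquad g=\|y\|_*-a.$$

Thus $\|\hat y\|_*=1+a+g$, $\|y-z\|_*=p-a+g$ and $\theta p=a$.

**Proof of Lemma 4.** (a) For $u=y$, the denominator in (3) equals $(1-t)(1+a)+t(p-a)+g$. The fraction is then a ratio of affine functions of $t$ with positive denominator, so its maximum is attained at $t=0$ or $t=1$. These two values are the terms of $\tau_i(y,z)$. The first of them is at least $\alpha(y)$.

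(b) Put $\tau=\tau_i(y,z)$. Since $y\in X$, we have $\tau\ge0$. Using $\theta(p-a)=a(1-\theta)$, we obtain

$$\begin{aligned}s_i(y)-\theta s&=(1-\theta)s_i(y)+\theta\,(s_i(y)-s)\\&\le\tau\big[(1-\theta)(1+a+g)+\theta(p-a+g)\big]\\&=\tau\big[(1-\theta)(1+2a)+g\big].\end{aligned}$$

If $\theta<1$, then $a\le p-1$. Hence in all cases the last expression is at most $\max\{1,2p-1\}\,\tau\,(1-\theta+g)$. $\square$

**Proof of Lemma 5.** Put $w_j=\varepsilon$ whenever $z_j=0$. The other coordinates depend on $s$, which is at least $-\varepsilon(p+1)$.

Case 1: $s\ge\varepsilon(p+1)$. Put $w_0=\varepsilon$, and $w_j=\varepsilon$ for $z_j=1$. Then $w\hat y=\varepsilon\|\hat y\|_*$.

Case 2: $\varepsilon(1-p)<s<\varepsilon(p+1)$. Here $p\ge1$. Put $w_0=\varepsilon$, and $w_j=(s-\varepsilon)/p$ for $z_j=1$. Then $w\hat y=\theta s+\varepsilon(1-\theta+g)$.

Case 3: $s\le\varepsilon(1-p)$. Put $w_0=s+\varepsilon p$, and $w_j=-\varepsilon$ for $z_j=1$. Then $w\hat y=s+\varepsilon\|y-z\|_*$.

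In each case $\|w\|\le\varepsilon$ and $w\hat z\le s$. The inequality $\tau_i^+(y,z)<\varepsilon$ says that $s_i(y)$ is smaller than each of the three expressions for $w\hat y$. Hence $y$ is cut off. $\square$

**Proof of Lemma 6.** After scaling the constraints we may assume $\varepsilon=1$, so $s\ge-(n+1)$. Put $K=2n-3$ and

$$w_0=\min\{K,s+n\},\qquad w_j=\min\{K,\,s+n-1-w_0\},\qquad w_l=-1\ \ (l\in N_n\setminus\{j\}).$$

All coordinates lie in $[-1,K]$, and $w_0+w_j=\min\{2K,s+n-1\}$. In particular, $w\hat z\le s$.

Let $y\notin\{z,z-\mathbf e_j\}$ have $d\ge1$ zero coordinates, and let $\tau_i(y,z)<1$. Then

$$s_i(y)<\min\{n-d+1,\ s+d\}. \tag{10}$$

If $y_j=0$, then $d\ge2$ and

$$w\hat y=w_0-(n-d)=\min\{n-3+d,\ s+d\}.$$

If $y_j=1$, then

$$w\hat y=w_0+w_j-(n-d-1)=\min\{3n-5+d,\ s+d\}.$$

Since $n\ge2$, in both cases $w\hat y$ is at least the right-hand side of (10). $\square$

**Proof of Lemma 7.** Call a word $u\in\mathbf E^r$, $1\le r\le n$, *forbidden* if it is not a prefix of any member of $V$, but $(u_1,\dots,u_{r-1})$ is. Each proper prefix of a member of $V$ has at most one forbidden extension, so there are at most $n|V|$ forbidden words. A 0-1 vector lies outside $V$ exactly when it begins with a forbidden word.

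Put $B=(n+1)R+1$. For each forbidden word $u$ take the inequality

$$2B\sum_{j=1}^r\big(u_j(1-x_j)+(1-u_j)x_j\big)\ge B.$$

The members of $V$ satisfy all these inequalities with slack at least $B$. Every other 0-1 vector violates one of them by $B$. A perturbation of size at most $R$ changes each slack by at most $(n+1)R<B$. $\square$

## Appendix 2. Proof of Theorem 5

We reduce satisfiability to estimating $\rho$. Clauses will be represented by Pareto optima, and Boolean variables by constraints. It suffices to treat $k=1$ and $k=2$, since repeating an objective changes neither $P$ nor $\beta$, and so by Theorem 1 does not change $\rho$.

**Step 1: the formula.** Start from a 3-CNF formula. For the $r$-th occurrence of a variable, introduce new variables $\xi_r,\eta_r$ and the clauses $\xi_r\vee\eta_r$ and $\neg\eta_r\vee\neg\xi_{r+1}$. The indices run cyclically over the occurrences of that variable. These clauses hold exactly when all $\xi_r$ and all $\neg\eta_r$ have the same value. Replace the $r$-th occurrence by $\xi_r$ if it is positive, and by $\eta_r$ if it is negative.

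The new formula $\Phi$ is satisfiable if and only if the original one is. Each of its clauses is *positive* (has no negations) or *negative* (has only negated variables). Each variable occurs in at most three clauses. The number $M$ of clauses has grown by a factor of at most seven.

**Step 2: sets assigned to clauses.** Let $t,Q$ be positive integers with $(Q/8)^{t+1}\ge M$, and put $\ell=3t+1$. A word in $N_Q^\ell$ agrees in more than $t$ positions with at most $2^\ell Q^{\ell-t-1}$ words. Since $Q^{t+1}/2^\ell\ge M$, greedy selection yields $M$ words, any two of which agree in at most $t$ positions. This takes time polynomial in $Q^\ell$.

Regard a word as an $\ell$-element subset of $G=N_\ell\times N_Q$. We obtain a set $F_c\subseteq G$ for each clause $c$, and distinct sets share at most $t$ elements. For a variable $i$ of $\Phi$, let $U_i$ be the union of the at most three sets $F_c$ such that $c$ contains $i$. Then

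$$F_c\subseteq U_i\iff c\text{ contains }i. \tag{11}$$

**Step 3: the problem.** Let $h$ be a positive integer, and put

$$\Gamma=\frac{2h}{2\ell+1}.$$

The coordinates of $x$ form four disjoint blocks $S^+$, $S^-$, $G$ and $H$, where $|S^+|=|S^-|=h$. We take $|H|=1$ if $k=2$, and $|H|=\lceil\Gamma\rceil(h+\ell)$ if $k=1$. Thus $n=2h+\ell Q+|H|$. Put $B=2h(n+1)$.

Let $V$ consist of the following 0-1 vectors:

- $z$, with support $S^+\cup S^-$;
- $v$, with support $H$;
- $y^c$ for each clause $c$, with support $S^+\cup F_c$ if $c$ is positive, and $S^-\cup F_c$ if $c$ is negative.

Take the inequalities of Lemma 7 for $V$ and $R=2h$. For each variable $i$ of $\Phi$, add the *constraint of $i$*:

$$\sum_{j\in S^+\cup S^-}x_j-B\sum_{j\in(G\setminus U_i)\cup H}x_j\le2h.$$

By (11), its slack is $0$ at $z$, is $h$ at the vectors $y^c$ with $c$ containing $i$, and is at least $B$ at all other members of $V$. Hence $X=V$.

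All objective coefficients on $S^+\cup S^-$ are zero. The others are as follows.

- If $k=2$, both objectives have coefficient $B$ on $G$. On $H$, the first has coefficient $-B$ and the second $(\ell+1)B$. Then $Cy^c=(\ell B,\ell B)$ and $Cv=(-B,(\ell+1)B)$.
- If $k=1$, the objective has coefficient $|H|/\ell$ on $G$ and $1$ on $H$. Then $Cy^c=Cv=|H|$.

We have $\|y^c-z\|_*=h+\ell$ and $\|v-z\|_*=|H|+2h$. Therefore, in both cases,

$$P=V\setminus\{z\},\qquad|P|=M+1,\qquad\beta(v,z)<1,\qquad\beta(y^c,z)\ge\Gamma. \tag{12}$$

**Step 4: if $\Phi$ is satisfiable, then $\rho\le1$.** Fix a satisfying assignment. If variable $i$ is true, perturb its constraint by the vector $w$ equal to $1$ on $S^+\cup G$, to $-1$ on $S^-$, and to $0$ elsewhere. If $i$ is false, interchange $S^+$ and $S^-$.

Then $w\hat z=0$, so $z$ is kept. If the value of $i$ satisfies $c$, then $w\hat y^c=h+\ell>h$, so $y^c$ is cut off. Thus all $y^c$ become infeasible. Leave the other constraints unchanged, and perturb the objectives as in Lemma 2(b) with $\varepsilon=1$. By (12), $v$ does not dominate $z$. By Lemma 1, this perturbation is destabilizing.

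**Step 5: if $\rho<\Gamma$, then $\Phi$ is satisfiable.** Take a destabilizing perturbation of size $\varepsilon<\Gamma$. Since $\Gamma<2h$, the inequalities from Lemma 7 still define $V$, and every slack changes by less than $B$. In particular, $v$ remains feasible. So condition (ii) of Lemma 1 holds, necessarily with the vector $z$.

By (12) and Lemma 2(b), every $y^c$ still dominates $z$ and must therefore be cut off. Only the constraint of a variable contained in $c$ can do this.

Suppose that the perturbation $w$ of the constraint of some variable cuts off both $y^c$ and $y^{c'}$, where $c$ is positive and $c'$ is negative. Since $w$ keeps $z$, we have

$$w(\hat y^c+\hat y^{c'}-\hat z)>2h.$$

The vector in brackets vanishes on $S^+\cup S^-$ and has $l_1$ norm $2\ell+1$. Hence $\varepsilon>\Gamma$, a contradiction.

Declare a variable true exactly when its constraint cuts off $y^c$ for some positive clause $c$. Every positive clause then contains a true variable. By the preceding paragraph, every negative clause contains a false one. So $\Phi$ is satisfiable.

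**Step 6: choice of parameters.** By Steps 4 and 5, an estimate $r$ of $\rho$ within a factor smaller than $\Gamma$ decides the satisfiability of $\Phi$: the formula is satisfiable exactly when $r\le1$.

For part (a), we may assume that $K$ is an integer and $M\ge2$. Take

$$Q=16,\qquad t=\lceil\log_2M\rceil,\qquad h=K(2\ell+1).$$

Then $\Gamma=2K>K$ and $n=\Theta(\log M)$. Since $Q^\ell=M^{O(1)}$, the construction takes polynomial time. The number of variables of $\Phi$ is at least $M/3$, so $n=O(\log L)$. This proves NP-hardness. Both running times named in (a) are $2^{o(M)}$ on these problems, which ETH excludes.

For part (b), use $k=2$ and the given constant $t$. Take

$$Q=8\lceil M^{1/(t+1)}\rceil,\qquad h=\ell Q.$$

Again $Q^\ell=M^{O(1)}$, so the construction takes polynomial time. Now $n=3h+1<4h$, and therefore

$$\Gamma=\frac{2h}{6t+3}>\frac n{12t+6}.$$

Moreover, $n=\Theta(M^{1/(t+1)})$, so $n^t=o(M)$, while $|P|=M+1$. An algorithm as in (b) would decide satisfiability in time $2^{o(M)}$, contrary to ETH. $\square$
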